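# A Short Proof of Rate Adaptivity in the Regression Discontinuity Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun (2005) showed that a local polynomial estimator whose bandwidth and order are chosen by Lepski's method converges at the rate $n^{-s/(2s+1)}$ up to a logarithmic factor, uniformly over Hölder classes with index $s$ in a compact subset of $(0,\infty)$. We give a short, self-contained proof for the same estimator and the same rate. Dividing the residuals by the threshold of the selection rule turns the problem into one of consistency, which is settled by Chebyshev's inequality for a single matrix of sample moments. The proof needs no conditioning on the design, no eigenvalue bounds and no analysis of the local polynomial weights. We assume iid data, errors with zero conditional mean and locally bounded conditional variance, and a design density that is continuous and positive at the cut-off. The kernel is even, bounded and compactly supported, with nonsingular moment matrices.

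**Keywords:** Adaptive estimation, Lepski's method, local polynomial, regression discontinuity

**JEL Classification Numbers:** C13, C14

## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid observations from the regression discontinuity model

$$y=m(x)+\alpha 1\{x\ge x^*\}+\varepsilon,\qquad E(\varepsilon|x)=0. \tag{1}$$

The function $m$ is continuous and unknown, and the parameter of interest is the jump $\alpha$. We translate $x$ so that the known cut-off $x^*$ is $0$.

Local linear and local polynomial estimators of $\alpha$ were studied by Hahn, Todd and Van der Klaauw (2001) and Porter (2003). If $m$ has known Hölder smoothness $s$, the minimax rate is $n^{-s/(2s+1)}$; see Stone (1980), Porter (2003) and Sun (2005, Theorem 2). For unknown $s$, Sun (2005) selects the bandwidth and the polynomial order together by the method of Lepski (1990). The main result of that paper, its Theorem 3, says that this loses at most the factor

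$$\zeta(n)=(\log n)(\log\log n)^{1/2},$$

uniformly over $s\in[s_*,s^*]\subset(0,\infty)$. The purpose of this paper is to give a simpler proof of that theorem. Our conditions, Assumptions 1–3 below, follow from Sun's once the design density is taken to be positive at the cut-off, as it implicitly is there.

The original proof first bounds design matrices and remainder terms uniformly over a continuum of bandwidths, and then derives a tail bound for each candidate estimator. It treats overestimation and underestimation of $s$ separately, the latter by summing over pairs of candidates. We know of no later proof of this theorem, but a shorter one can be assembled from standard material. It has four parts:

1. a probability bound for the smallest eigenvalues of the random design matrices;
2. a bound on the conditional bias when those eigenvalues are not small;
3. a tail bound for the noise term, conditional on the design;
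4. a deterministic argument that the rule selects well when all undersmoothed candidates are accurate.

For local polynomial bias and variance bounds, see Tsybakov (2009, Section 1.6). The closest random design analysis known to us is that of Gaïffas (2005), who builds on Goldenshluger and Nemirovski (1997) and Spokoiny (1998) and assumes Gaussian errors, a fixed order and a uniform kernel. Part 4 is Lepski's argument, in the deterministic form found in Goldenshluger and Nemirovski (1997) and Mathé (2006).

We keep part 4 and replace parts 1–3 by one law of large numbers. Those three parts determine the order of the estimation error, but the selection rule needs only that the error be small relative to its threshold. We therefore measure the residuals in units of the threshold. In these units both sides of the normal equations have constant limits, and the right-hand side has limit zero. They can then be handled together, as one iid average whose variance is $O(\zeta^{-2}(n))$. Since $O(\log n)$ candidates matter and $\log n=o(\zeta^2(n))$, a union bound finishes the proof.

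Proving consistency of least squares from a law of large numbers and the continuity of matrix inversion is a textbook device. Centering the normal equations at a Taylor polynomial is also standard. Our contribution is the normalization under which these two devices suffice for the adaptive theorem.

Section 2 defines the candidate estimators and states the one lemma that we need. Section 3 defines the adaptive estimator and states the theorem. The Appendix proves both, without using any result from the papers cited above.

We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector or matrix, and $e_1=(1,0,\dots,0)'$. The constant $C$ may change from line to line, but it never depends on $n$, $\tau$, $s$, $m$ or $\alpha$.

## 2 Local Polynomial Estimation

Fix $0<s_*\le s^*<\infty$ and $\delta,K>0$. For $s>0$, let $r_s$ be the largest integer strictly below $s$.

**Definition.** The class $\mathcal M(s,\delta,K)$ consists of the functions $m$ that are continuous on $(-\delta,\delta)$ and satisfy the following on each of the intervals $(-\delta,0]$ and $[0,\delta)$. The function is $r_s$ times differentiable, with one-sided derivatives at $0$, and

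$$|m^{(j)}(x)|\le K\quad(0\le j\le r_s),\qquad |m^{(r_s)}(x)-m^{(r_s)}(\tilde x)|\le K|x-\tilde x|^{s-r_s}.$$

**Assumption 1:** $m\in\mathcal M(s,\delta,K)$ for some $s\in[s_*,s^*]$.

**Assumption 2:** (a) $E(\varepsilon|x)=0$, and $E(\varepsilon^2|x)\le\bar\sigma^2<\infty$ for $|x|<\delta$.

(b) $x$ has a density $f$ that is continuous at $0$, with $f(0)>0$.

The law of $(x,\varepsilon)$ is held fixed. We write $\mathcal P(s,\delta,K)$ for the set of laws of the sample generated by (1) with $m\in\mathcal M(s,\delta,K)$ and $|\alpha|\le K$.

For a kernel $k$, put $p_r(u)=(1,|u|,\dots,|u|^r)'$ and

$$\Gamma_r=\int_0^\infty k(u)p_r(u)p_r(u)'du .$$

**Assumption 3:** The kernel $k$ is measurable, even and bounded, and vanishes outside an interval $[-L,L]$. The matrix $\Gamma_r$ is nonsingular for $r_{s_*}\le r\le r_{s^*}$.

Given $\psi_1>0$, the candidate with index $\tau$ has order $r=r_\tau$ and bandwidth

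$$h=h_\tau=\psi_1n^{-1/(2\tau+1)}.$$

We fit the two sides of the cut-off in one regression. Let

$$z(u)=\begin{pmatrix}1\{u\ge0\}\,p_r(u)\\ 1\{u<0\}\,p_r(u)\end{pmatrix},\qquad c=\begin{pmatrix}e_1\\-e_1\end{pmatrix},\qquad u_i=x_i/h,\qquad z_i=z(u_i).$$

Then

$$\hat\alpha_\tau=c'\Big(\sum_{i=1}^nk(u_i)z_iz_i'\Big)^{-1}\sum_{i=1}^nk(u_i)z_iy_i, \tag{2}$$

which is defined whenever the inverse exists. The matrix in (2) is block diagonal, and rescaling the nonconstant regressors leaves the intercepts unchanged. Thus $\hat\alpha_\tau$ is the difference between the right and left local polynomial intercepts, exactly as in Sun (2005).

We measure the error of $\hat\alpha_\tau$ in the unit

$$b_\tau=\zeta(n)(nh_\tau)^{-1/2}=\psi_1^{-1/2}\zeta(n)\,n^{-\tau/(2\tau+1)}, \tag{3}$$

which decreases in $\tau$.

**Lemma 1** *Let Assumptions 2 and 3 hold. For every $\eta>0$ there are constants $C$ and $n_0$ such that*

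$$P\big(\hat\alpha_\tau\text{ is undefined or }|\hat\alpha_\tau-\alpha|>\eta b_\tau\big)\le C\zeta^{-2}(n)$$

*for all $n\ge n_0$, all $s_*\le\tau\le s\le s^*$ and all $P\in\mathcal P(s,\delta,K)$.*

**Remarks**

1. Sun's Assumption 2 bounds a conditional moment of $\varepsilon$ of order greater than two, which implies our variance bound. We do not need that moment or the continuity of the conditional variance. Sun's positive definiteness condition on $\Gamma_r$ implies our nonsingularity condition. The kernel may be discontinuous and may take negative values.

2. The condition $f(0)>0$ is not listed among Sun's assumptions, but it is used there. The asymptotic variance has $f(x^*)$ in its denominator, and the design matrices converge to $f(x^*)\Gamma_r$. The condition cannot simply be dropped, since $\alpha$ is not identified if $f$ vanishes near the cut-off.

## 3 The Rate Adaptive Estimator

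Define $\lambda_r\ge0$ by

$$\lambda_r^2=\int_0^\infty\big\{k(u)e_1'\Gamma_r^{-1}p_r(u)\big\}^2du .$$

This is the variance constant $e_1'\Gamma_r^{-1}V_r\Gamma_r^{-1}e_1$ of Sun (2005), where $V_r=\int_0^\infty k^2p_rp_r'\,du$. It is positive, because the function in braces integrates to $e_1'\Gamma_r^{-1}\Gamma_re_1=1$. Let $\underline\lambda>0$ and $\bar\lambda<\infty$ be the smallest and largest values of $\lambda_r$ over $r_{s_*}\le r\le r_{s^*}$.

Fix $\psi_2>0$ and consider the grid

$$\mathcal S=\{s_*+j/\log n:\ j=0,1,2,\dots\}.$$

Call $\tau_2\in\mathcal S$ *accepted* if

$$|\hat\alpha_{\tau_1}-\hat\alpha_{\tau_2}|\le\psi_2\lambda_{r_{\tau_1}}b_{\tau_1}\quad\text{for all }\tau_1\in\mathcal S\text{ with }\tau_1\le\tau_2. \tag{4}$$

A comparison with an undefined term counts as failed. Only finitely many points are accepted, since (2) requires $2(r_\tau+1)\le n$. Let $\hat s$ be the largest accepted point and set $\hat\alpha_A=\hat\alpha_{\hat s}$. If no point is accepted, give $\hat\alpha_A$ any value. This is the estimator in equations (33) and (34) of Sun (2005).

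**Theorem 1** *Let Assumptions 2 and 3 hold, and let $0<s_*\le s^*<\infty$ and $\psi_1,\psi_2>0$ be fixed. For every $C_1\ge2e\,\psi_1^{-1/2}\psi_2\bar\lambda$, as $n\to\infty$,*

$$\sup_{s\in[s_*,s^*]}\ \sup_{P\in\mathcal P(s,\delta,K)}P\Big(n^{\frac{s}{2s+1}}\zeta^{-1}(n)\,|\hat\alpha_A-\alpha|\ge C_1\Big)=O\Big(\frac{\log n}{\zeta^2(n)}\Big)=o(1).$$

**Remarks**

1. Theorem 3 of Sun (2005) states that the left-hand side tends to zero when first $n\to\infty$ and then $C_1\to\infty$. Theorem 1 implies this and shows that a fixed $C_1$ is enough.

2. Sun also describes capping the grid at $s^*$, and stopping the search just before the first point that is not accepted. Theorem 1 holds for both versions. The proof shows that, with high probability, every grid point up to $s$ is accepted. It then applies to any accepted point that is at least as large as all of these.

3. The proofs use only two properties of $\zeta$: that $\zeta^2(n)/\log n\to\infty$, and that $b_{s_*}\le1$ for large $n$. Any positive sequence with these properties can replace $\zeta(n)$ in both the rule and the theorem. An example is $(\log n\,\log\log n)^{1/2}$. We do not claim that this factor is the smallest possible.

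## 4 Appendix of Proofs

**Proof of Lemma 1.** Write $r=r_\tau$, $h=h_\tau$ and $b=b_\tau$. Since $h\le h_{s^*}\to0$ and $b\le b_{s_*}\to0$, we may take $n$ so large that, for all $\tau\in[s_*,s^*]$,

$$Lh<\min(\delta,1),\qquad b\le1,\qquad f\le2f(0)\ \text{ on }[-Lh,Lh].$$

The order $r$ takes finitely many values, so $k(u)$ and $z(u)$ are bounded on $[-L,L]$ uniformly in $\tau$.

*The normal equations.* Let $|x|\le Lh$. The Taylor polynomial of $m$ of degree $r$ at $0$, taken from the side on which $x$ lies, has error $x^r\{m^{(r)}(\xi)-m^{(r)}(0)\}/r!$ for some $\xi$ between $0$ and $x$. The term in braces is at most $K|x|^{s-r}$ in absolute value if $r=r_s$, and at most $K|x|$ if $r<r_s$. Since $\tau\le\min(s,r+1)$, the error is at most $K|x|^\tau$. Both Taylor polynomials have constant term $m(0)$. Hence there are a nonrandom vector $\theta$ and a function $R$ such that

$$y_i=z_i'\theta+R(x_i)+\varepsilon_i,\qquad c'\theta=\alpha,\qquad |R(x)|\le K|x|^\tau\ \text{ for }|x|\le Lh. \tag{A.1}$$

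Put $v_i=\{R(x_i)+\varepsilon_i\}/b$ and form the partitioned matrix

$$\hat M=(\hat G,\hat S)=\frac1{nh}\sum_{i=1}^nk(u_i)\,z_i\,(z_i',\,v_i).$$

Substituting (A.1) in (2) gives, whenever $\hat G$ is invertible,

$$(\hat\alpha_\tau-\alpha)/b=c'\hat G^{-1}\hat S. \tag{A.2}$$

*A law of large numbers for $\hat M$.* Since $nh^{2\tau+1}=\psi_1^{2\tau+1}$, for $|u|\le L$ we have

$$|R(hu)|/b\le KL^\tau\psi_1^{\tau+1/2}/\zeta(n)\le C/\zeta(n).$$

Using $E(\varepsilon|x)=0$, the continuity of $f$ at $0$ and the evenness of $k$, we obtain

$$E\hat M=\int k(u)z(u)\big(z(u)',\,R(hu)/b\big)f(hu)\,du=M_r+o(1), \tag{A.3}$$

where $M_r=\big(f(0)\operatorname{diag}(\Gamma_r,\Gamma_r),\,0\big)$. The $o(1)$ term is uniform in $\tau$, $s$ and $P$, because it is bounded in norm by $C\{\zeta^{-1}(n)+\sup_{|x|\le Lh_{s^*}}|f(x)-f(0)|\}$.

The summands of $\hat M$ are iid and vanish unless $|x_i|\le Lh$. This event has probability at most $Ch$, and on it $E(v_i^2|x_i)\le(K^2+\bar\sigma^2)/b^2$. As $b\le1$, it follows that

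$$E\|\hat M-E\hat M\|^2\le\frac{n}{(nh)^2}\,Ch\,(1+b^{-2})\le\frac{C}{nhb^2}=\frac{C}{\zeta^2(n)}. \tag{A.4}$$

*Continuity.* The map $(G,S)\mapsto c'G^{-1}S$ is defined and continuous near $M_r$, and it vanishes at $M_r$. So there is a $\kappa>0$, common to the finitely many $r$, such that $\|\hat M-M_r\|\le2\kappa$ implies that $\hat G$ is invertible and $|c'\hat G^{-1}\hat S|\le\eta$. By (A.3), $\|E\hat M-M_r\|\le\kappa$ for all $n$ beyond some $n_0$ that does not depend on $\tau$, $s$ or $P$. By (A.2), the event in the lemma then requires $\|\hat M-E\hat M\|>\kappa$. By (A.4) and Chebyshev's inequality, this has probability at most $C\kappa^{-2}\zeta^{-2}(n)$. ■

**Proof of Theorem 1.** Fix $s\in[s_*,s^*]$ and $P\in\mathcal P(s,\delta,K)$. Let $t$ be the largest point of $\mathcal S$ not exceeding $s$, and put $\eta=\psi_2\underline\lambda/2$. At most $1+(s^*-s_*)\log n$ grid points lie in $[s_*,t]$. By Lemma 1 and the union bound, for $n\ge n_0$ the event

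$$\hat\alpha_\tau\text{ is defined and }|\hat\alpha_\tau-\alpha|\le\eta b_\tau\quad\text{for all }\tau\in\mathcal S\text{ with }\tau\le t \tag{A.5}$$

has probability at least $1-C\zeta^{-2}(n)\log n$.

Suppose that (A.5) holds. For grid points $\tau_1\le\tau_2\le t$ we have $b_{\tau_2}\le b_{\tau_1}$, so

$$|\hat\alpha_{\tau_1}-\hat\alpha_{\tau_2}|\le2\eta b_{\tau_1}\le\psi_2\lambda_{r_{\tau_1}}b_{\tau_1}.$$

Every grid point up to $t$ is therefore accepted, and $\hat s\ge t$. Since $\hat s$ is accepted, (4) applies with $\tau_1=t$ and $\tau_2=\hat s$, which gives

$$|\hat\alpha_A-\alpha|\le|\hat\alpha_{\hat s}-\hat\alpha_t|+|\hat\alpha_t-\alpha|\le(\psi_2\bar\lambda+\eta)b_t<2\psi_2\bar\lambda\,b_t .$$

Finally, $0\le s-t<1/\log n$, so (3) yields

$$b_t/b_s=n^{(s-t)/\{(2s+1)(2t+1)\}}\le n^{1/\log n}=e.$$

Thus, on the event (A.5),

$$|\hat\alpha_A-\alpha|<2e\,\psi_2\bar\lambda\,b_s\le C_1\zeta(n)\,n^{-s/(2s+1)}.$$

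Neither $C$ nor $n_0$ depends on $s$ or $P$, and the theorem follows. ■
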